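\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{rem}{Remark}

\title{Pure Label Noise Shrinks\\ ReLU Networks of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ReLU networks with one hidden layer and no bias neurons, trained by SGD with a fixed learning rate $h$ on Gaussian inputs in $\RR^d$ with random labels. Cornacchia, Hązła, Nachum and Yehudayoff proved that such training makes the weights of a single neuron small, and asked whether this extends to hidden layers. We prove that it extends to one hidden layer of any width, from any initialization with non-zero hidden weight vectors, once $h$ is below an inverse polynomial in $d$. For a loss with a kink at zero, the weights converge to zero exponentially fast. For cross entropy, their norm falls to $O(d\sqrt h)$ and stays there in mean square. The decay takes place on the time scale $h^{-2}$, which is optimal. We also show that for cross entropy and $d\ge4$, the weights almost surely do not converge to zero.
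\end{abstract}

\section{Introduction}

Noise in the labels can act as a regularizer. This is easiest to see when the labels carry no information, since then all that remains of training is the bias of the algorithm. We work in the following model of Cornacchia, Hązła, Nachum and Yehudayoff~\cite{CHNY}.

\begin{definition}
Training under pure label noise means running SGD on independent samples $(x,y)$, one per step, where $x\sim\mathcal N(0,I_d)$ and $y$ is a uniform sign independent of $x$.
\end{definition}

Theorem~2 of~\cite{CHNY} concerns a single neuron $N(x)=V\cdot x$. As the learning rate $h$ tends to zero with everything else fixed, $\|V\|$ reaches, with high probability, $O(dh)$ for a loss with a kink at zero and $O(d\sqrt h)$ for a loss such as cross entropy. The authors then ask about hidden layers. Their experiments indicate that a network with one hidden layer also decays, provided that it has no bias neurons.

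\emph{Why should the weights keep shrinking once the output is already zero?} For a single neuron, the expected loss is convex and is minimized only at the origin. With a hidden layer, neurons can cancel each other. The minimizers then form an unbounded and singular set, and the expected loss gives no reason to move along it. Any such motion has to come from the fluctuations of SGD.

\subsection*{Our Contribution}

Theorem~\ref{thm:main} establishes the decay for one hidden layer, with both layers trained. The expected squared norm of the weights decays like $e^{-ch^2t}$. For a loss with a kink, it decays all the way to zero, although the learning rate is constant. For cross entropy, the norm falls to $O(d\sqrt h)$, so the bound of~\cite{CHNY} for one neuron holds for the entire network. The rate, the final norm and the admissible learning rates do not depend on the width or on the initialization, and the bounds hold at all times.

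Two lower bounds show that the dependence on $h$ is right. By Theorem~\ref{thm:rate}, the exponent $h^2t$ is optimal up to a constant. By Theorem~\ref{thm:floor}, for cross entropy and $d\ge4$ the norm exceeds $c\sqrt{dh}$ infinitely often. Thus the decay observed in~\cite{CHNY} for this loss stops at order $\sqrt h$.

\section{Related work}

Blanc et al.~\cite{BGVV} discovered that label noise moves SGD along the set of minimizers, on the time scale $h^{-2}$, towards points where the gradients of the network are small. Damian et al.~\cite{DML} and Li et al.~\cite{LWA} developed this into a general theory. In our setting their regularizer is a weighted squared norm of the weights (see Wu and Su~\cite{WS}), so the theory predicts the decay that we prove. It assumes, however, a smooth loss together with a Łojasiewicz-type inequality or a non-degenerate manifold of minimizers. Our minimizers are singular, in particular at the origin, and our loss may have a kink.

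Global results are known for quadratically parametrized models~\cite{HWLM,LWA}, for the limiting flow of certain networks with a fixed top layer~\cite{GLRJ}, and, in the limit $h\to0$, for matrix sensing~\cite{SS}. The closest to our question is the work of Zhang et al.~\cite{ZZW} on two-layer linear networks. They prove that label noise shrinks the weights enough to leave the lazy regime. They obtain decay to a small norm for a surrogate process, in which the oscillation of the top layer is prescribed. Beneventano et al.~\cite{BPP} describe the same effect for a product of two scalars.

Chen et al.~\cite{CKYG} give conditions under which a diffusion approximation of SGD is locally attracted to an invariant set, such as the origin for a smooth neuron with scalar input. Theorem~\ref{thm:floor} uses the classical logarithmic change of variables that also appears there, and finds repulsion when $d\ge4$.

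We borrow two further ideas. One is that homogeneous layers stay nearly balanced~\cite{DHL}; the identity in~\eqref{eq:balance} below is used for linear networks in~\cite{ZZW}. The other is to verify a drift condition over windows whose length depends on the state~\cite{MT}.

\section{Preliminaries}

Let $d\ge2$. A network with $k$ hidden neurons is
\[
N_\theta(x)=V\cdot\ReLU(Wx)=\sum_{j=1}^k v_j\ReLU(w_j\cdot x),\qquad \theta=(W,V).
\]
We write $\|\theta\|^2=\|W\|^2+\|V\|^2$, with the Frobenius norm on $W$. The loss on a sample is $L(-yN_\theta(x))$, where $L$ is convex and non-decreasing. Its right derivative satisfies $L'(0)>0$ and $\sup L'=M<\infty$. As in~\cite{CHNY}, there are two cases:
\begin{itemize}
\item[(a)] $L'(0)-L'(0^-)=m>0$, as for the hinge loss $L(z)=\max\{0,z\}$;
\item[(b)] $L''(0)=m>0$, as for cross entropy $L(z)=\log(1+e^z)$.
\end{itemize}
The letters $c,C$ denote positive constants that depend only on $L$. One step of SGD is
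\[
\theta'=\theta+\Delta,\qquad \Delta=hg\,\nabla_\theta N_\theta(x),\qquad g=yL'(-yN_\theta(x)),
\]
and $\theta_t=(W_t,V_t)$ is the state after $t$ steps. We always assume that the rows of $W_0$ are non-zero. Almost surely they remain so, and the value assigned to $\ReLU'(0)$ is irrelevant. Since $\|\Delta\|\le hM\|x\|\|\theta\|$, all moments of $\theta_t$ are finite.

Averaging over the label gives $\EE_yg=-\psi(N_\theta(x))$ and $\EE_yg^2=\gamma(N_\theta(x))$, where
\[
\psi(z)=\frac{L'(z)-L'(-z)}2,\qquad \gamma(z)=\frac{L'(z)^2+L'(-z)^2}2\in[c,M^2].
\]
The function $\psi$ is odd and non-decreasing. For $z>0$ it is within constant factors of $1$ in case (a), and of $\min\{1,z\}$ in case (b). We follow three non-negative quantities:
\[
A(\theta)=\EE_x[N_\theta\,\psi(N_\theta)],\qquad S(\theta)=\|W\|^2+d\|V\|^2,\qquad B(\theta)=\sum_j(v_j^2-\|w_j\|^2)_+ .
\]
We have $\EE_x\|\nabla_\theta N_\theta\|^2=S(\theta)/2$. Also $\EE_x\|\nabla_\theta N_\theta\|^4\le3S(\theta)^2$, because $\|\nabla_\theta N_\theta\|^2\le\|Wx\|^2+\|V\|^2\|x\|^2$. Write $\Delta=(\Delta^W,\Delta^V)$. Homogeneity in each layer gives
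\begin{equation}\label{eq:norm}
\EE\|\theta'\|^2-\|\theta\|^2=\EE\|\Delta\|^2-4hA(\theta),\qquad
\EE\|V'\|^2-\|V\|^2=\EE\|\Delta^V\|^2-2hA(\theta).
\end{equation}
For $b_j=v_j^2-\|w_j\|^2$, the terms linear in $h$ cancel:
\begin{equation}\label{eq:balance}
b_j'=b_j+h^2g^2\one_{w_j\cdot x>0}\big((w_j\cdot x)^2-v_j^2\|x\|^2\big)\le(1-\chi_j)b_j,
\end{equation}
where $\chi_j=h^2g^2\ReLU(w_j\cdot x)^2/\|w_j\|^2$. Here $ch^2\le\EE\chi_j\le M^2h^2/2$ and $\EE\chi_j^2\le Ch^4$. Since $(b_j')_+\le(1-\chi_j)(b_j)_++\chi_j^2|b_j|$, we get
\begin{equation}\label{eq:B}
\EE B(\theta')\le(1-ch^2)B(\theta)+Ch^4\|\theta\|^2 .
\end{equation}

\section{Pure Label Noise Shrinks the Whole Network}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $L$, with the following property. Let $d\ge2$ and $0<h\le d^{-C}$. Train a network of any width under pure label noise from any $\theta_0$ with non-zero rows, and put $\Lambda_0=\|\theta_0\|^2+d^CB(\theta_0)$. Then for every $t\ge0$:
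\begin{itemize}
\item[(a)] If $L'$ jumps at zero, then
\[
\EE\|\theta_t\|^2\le Ce^{-ch^2t}\Lambda_0 .
\]
In particular, $\theta_t\to0$ almost surely.
\item[(b)] If $L''(0)>0$, then
\[
\EE\|\theta_t\|^2\le Ce^{-ch^2t}\Lambda_0+Cd^2h,\qquad
\Pr\Big(\min_{s\le t}\|\theta_s\|>Cd\sqrt h\Big)\le\frac{Ce^{-ch^2t}\Lambda_0}{d^2h}.
\]
\end{itemize}
\end{theorem}

If $|v_j|\le\|w_j\|$ for all $j$ at initialization, then $\Lambda_0=\|\theta_0\|^2$. In general, the term $B(\theta_0)$ costs at most $O(h^{-2}\log d)$ additional steps.

\paragraph{Outline of the proof.}
The full proof is in Appendix~\ref{app:main}. By~\eqref{eq:norm}, we need $4hA$ to exceed $\EE\|\Delta\|^2$ on average. That is, we need a \emph{lower} bound on the fluctuations of the output. For a linear model in equilibrium, $2hA$ and $\|\Delta\|^2$ have the same mean (a fluctuation--dissipation relation~\cite{Yaida}), which would suffice. But a network can have arbitrarily slow directions, so we cannot wait for equilibrium.

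Instead, we compare each iterate with the average of its $2H$ neighbors in time, both past and future. Write $N_s=N_{\theta_s}$. Over a suitable window, and up to small errors, the comparison shows that the squared norm decreases by at least
\begin{equation}\label{eq:G}
G=\frac h{2H}\sum_{|s-r|<H}\EE_x\big[(\psi(N_s)+\psi(N_r))(N_s+N_r)\big].
\end{equation}
Every term is non-negative, because $\psi$ is odd and monotone. To see that $G$ is large, we use that $N_\theta(x)-N_\theta(-x)$ is linear in $x$. It has only $d$ coefficients, whatever the width, and the noise keeps them away from zero for a constant fraction of the time. In case (b), a separate argument for small networks brings the final norm down to $d\sqrt h$.

\begin{rem}
The theorem has no analogue for all initializations with two hidden layers. If all entries of the second weight matrix are negative, then every gradient vanishes almost surely and the weights never move. Such initializations form an open set.
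\end{rem}

\begin{rem}
For the hinge loss, using the right derivative means that a sample with $N_\theta(x)=0$ triggers an update. This makes no difference if $\theta_0$ has a density. Indeed, given $x$ with $h\|x\|\ne1$, a step applies one of finitely many invertible linear maps. Hence $\theta_t$ has a density, and a tie with an active neuron has probability zero.
\end{rem}

\section{Limits on the Decay}

Can the network shrink faster? In case (a), a single neuron needs only $O(1/h)$ steps~\cite{CHNY}. A hidden layer is slower, since it has to remove the initial imbalance between the layers.

\begin{theorem}\label{thm:rate}
In both cases, if $hM\le1$, then for all $t$,
\[
\EE\|W_t\|^2\ge(1-M^2h^2/2)^t\big(\|W_0\|^2-\|V_0\|^2\big).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:balance}, $(-b_j')_+\ge(1-\chi_j)(-b_j)_+$. Take expectations, iterate, and sum over $j$. Finally, $\|W\|^2\ge\sum_j(-b_j)_+\ge\|W\|^2-\|V\|^2$.
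\end{proof}

The next theorem, proved in Appendix~\ref{app:floor}, separates the two cases. The additive term in Theorem~\ref{thm:main}(b) cannot be removed, and its order in $h$ is optimal.

\begin{theorem}\label{thm:floor}
In case (b), let $d\ge4$ and $0<h\le d^{-C}$. For every width and every $\theta_0$ with non-zero rows,
\[
\limsup_{t\to\infty}\|\theta_t\|^2\ge cdh\quad\text{almost surely},\qquad
\liminf_{t\to\infty}\frac1t\sum_{s<t}\EE\|\theta_s\|^2\ge ch .
\]
\end{theorem}

\section{Conclusion}

Under pure label noise, a ReLU network with one hidden layer and no bias neurons shrinks at a rate of order $h^2$, regardless of its width. The behavior of the loss at zero decides whether the weights vanish or keep fluctuating. Our dependence on $d$ is less precise than our dependence on $h$. The exponent in the condition $h\le d^{-C}$ is large, and we have not tried to optimize it. For cross entropy, a gap remains between $\sqrt{dh}$ and $d\sqrt h$. Does the final norm move from the first value to the second as the width grows?

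\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze one window of time, whose starting point we call $\theta_0$. Section~\ref{sec:global} joins the windows together. A window has two parameters: $\eps\in(0,1/2)$, which is always below a small constant depending on $L$, and $n\ge d/\eps^2$. In all estimates involving a general $\eps$, the constants are independent of $\eps$ and $n$.

For functions of $x$, the norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to $\mathcal N(0,I_d)$. Let $J_\theta$ be the operator that maps a parameter vector $p$ to the function $p\cdot\nabla_\theta N_\theta\in L^2$. Its Hilbert--Schmidt norm satisfies $\|J_\theta\|_\HS^2=S(\theta)/2$.

\subsection{Setting up a window}

Write $S=S(\theta_0)$, $J_0=J_{\theta_0}$ and $F=J_0^*J_0$. Set $\beta=1$ in case (a), $\beta=\min\{1,\sqrt{hS}\}$ in case (b), and $\rho=hS/\beta$. The reader may think of $\rho$ as the typical size of the output. The bounds on $\psi$ give
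\begin{equation}\label{eq:psirho}
\psi(\alpha\rho)\ge c\alpha\beta\qquad(0<\alpha\le1).
\end{equation}
For all real $z,z'$ we also have
\begin{equation}\label{eq:young}
|\psi(z)z'|\le z\psi(z)+z'\psi(z'),\qquad |\psi(z)z'|\le\tfrac12z\psi(z)+Cz'\psi(z').
\end{equation}
The first inequality follows from monotonicity. For the second, either $|z'|\le|z|/2$, or $|\psi(z)|\le\psi(2|z'|)\le C\psi(|z'|)$.

\begin{definition}
The point $\theta_0$ is $(\eps,n)$-calm if
\[
A(\theta_0)\le M^2hS,\qquad B(\theta_0)\le\eps^4S/n,\qquad h^2/\beta^2\le\eps^{10}d/n^3 .
\]
\end{definition}

Until Section~\ref{sec:global}, we assume that $\theta_0$ is calm. Put
\[
T_0=\lceil n/\beta^2\rceil,\qquad Q=h^2T_0S,\qquad R=\sqrt Q/\eps,\qquad \kappa=\eps^2\sqrt{S/n}.
\]
Then $\rho^2\le SQ/n\le2\rho^2$ and $R^2\le2\eps^8dS/n^2$. Using $\|V_0\|^2\le S/d$, we obtain
\begin{equation}\label{eq:scales}
R\le\kappa\le\eps^3\sqrt{S/d},\quad \|V_0\|R\le2\kappa^2,\quad \kappa R\le2\eps\rho,\quad \rho\le R\sqrt{S/n},\quad 2h^2T_0\le1 .
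\end{equation}
By \emph{the ball} we mean $\{\theta:\|\theta-\theta_0\|\le R\}$. Its radius is at most $\|\theta_0\|/2$, and $S(\theta)\le2S$ on it.

\begin{lemma}\label{lem:lin}
For $\theta,\theta',\theta''$ in the ball with non-zero rows,
\[
\|J_\theta-J_0\|_{\mathrm{op}}\le C\kappa,\qquad \|J_\theta-J_0\|_\HS^2\le C\eps^6S,\qquad
\|N_{\theta'}-N_{\theta''}-J_\theta(\theta'-\theta'')\|_2\le C\eps\rho .
\]
\end{lemma}

\begin{proof}
Denote the weights of $\theta_0$ by $\bar w_j,\bar v_j$. Let $E_j$ be the event that $w_j\cdot x$ and $\bar w_j\cdot x$ have different signs. Its probability is the angle between the two vectors divided by $\pi$, which is at most $\|w_j-\bar w_j\|/\|\bar w_j\|$. Since $\bar v_j^2\le(\bar v_j^2-\|\bar w_j\|^2)_++|\bar v_j|\|\bar w_j\|$,
\[
\sum_j\bar v_j^2\Pr(E_j)\le B(\theta_0)+\|V_0\|R\le3\kappa^2 .
\]
The event $E_j$ depends only on the direction of the projection of $x$ to a plane. Hence $\EE[(e\cdot x)^2\one_{E_j}]\le2\|e\|^2\Pr(E_j)$ for $e\in\RR^d$, and $\EE[\|x\|^2\one_{E_j}]=d\Pr(E_j)$.

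The $v_j$-coordinate of $\nabla N_\theta-\nabla N_{\theta_0}$ is at most $|(w_j-\bar w_j)\cdot x|$ in absolute value. Its $w_j$-block is $x$ times a scalar bounded by $|v_j-\bar v_j|+|\bar v_j|\one_{E_j}$. The triangle inequality over $j$ and Cauchy--Schwarz give $\|(J_\theta-J_0)p\|_2\le C(R+\kappa)\|p\|$. Summing squares gives $\|J_\theta-J_0\|_\HS^2\le Cd(R^2+\kappa^2)$. Integrating along the segment from $\theta''$ to $\theta'$ bounds the last norm in the statement by $C\kappa R$. Now use~\eqref{eq:scales}.
\end{proof}

Let $u_s=\theta_s-\theta_0$, and let $\tau$ be the first time with $\|u_s\|>R$. Denote by $\EE_s$ the expectation given the first $s$ steps. For $s<\tau$, put $J_s=J_{\theta_s}$, $\psi_s=\psi(N_s)$, and
\[
A_s=A(\theta_s),\qquad a_s=1+\frac{A_s}{hS},\qquad \Delta_s=\theta_{s+1}-\theta_s,\qquad \xi_s=\Delta_s+hJ_s^*\psi_s .
\]
For $s\ge\tau$, set all six of these objects to zero. The $\xi_s$ are martingale differences. For any vector $p$ determined by the first $s$ steps,
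\begin{equation}\label{eq:var}
ch^2\|J_sp\|_2^2\le\EE_s(\Delta_s\cdot p)^2\le M^2h^2\|J_sp\|_2^2,
\end{equation}
and the upper bound also holds for $\xi_s$. For $s<\tau$,
\begin{equation}\label{eq:size}
\|\psi_s\|_2\le C\beta\sqrt{a_s},\qquad \rho\|\psi_s\|_2\le ChSa_s,\qquad \|N_s\|_1\le C\rho a_s .
\end{equation}
The first bound is trivial if $\beta=1$, and otherwise follows from $\psi(z)^2\le Cz\psi(z)$. It implies the second. The third follows from $|z|\le\rho+z\psi(z)/\psi(\rho)$ and~\eqref{eq:psirho}.

\begin{lemma}\label{lem:window}
There is a deterministic $T\in[T_0,2T_0)$ such that, with $\cE=\{\tau>T\}$,
\[
\Pr(\cE^c)\le C\eps^2,\qquad \sum_{s<T}\EE a_s\le CT,\qquad \EE a_T\le C,\qquad
\EE\Big[\one_{\cE^c}\sum_{s<T}\|\Delta_s\|^2\Big]\le C\eps Q .
\]
\end{lemma}

\begin{proof}
For $s<\tau$, Lemma~\ref{lem:lin}, \eqref{eq:young}, \eqref{eq:size} and $A_0\le M^2hS$ give
\begin{align*}
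\EE_s\|u_{s+1}\|^2-\|u_s\|^2&\le-2h\langle\psi_s,J_su_s\rangle+Ch^2S\\
&\le-2hA_s+2h\langle\psi_s,N_0\rangle+C\eps h^2Sa_s+Ch^2S\le-\tfrac12hA_s+Ch^2S .
\end{align*}
Therefore $\EE\|u_{\tau\wedge2T_0}\|^2+\frac h2\sum_{s<2T_0}\EE A_s\le CQ$. Let $T$ be the first minimizer of $\EE A_T$ in $[T_0,2T_0)$. Markov's inequality gives the first claim, and the next two are immediate. The last follows by Cauchy--Schwarz from $\EE(\sum_{s<T}\|\Delta_s\|^2)^2\le CQ^2$.
\end{proof}

The window ends at time $\tau\wedge T$. The next lemma says that few directions carry much of the trace of $F$, regardless of the width. For $\lambda>0$, let $\Pi=\lambda(F+\lambda I)^{-1}$.

\begin{lemma}\label{lem:spec}
\begin{enumerate}
\item There is an integer $\ell$, depending only on $\eps$, such that $\lambda=\eps^5S/(d+1)^{\ell+1}$ gives $\tr(F\Pi)\le2\eps^5S$.
\item The choice $\lambda=\eps S/d$ gives $\tr(F(I-\Pi))\ge S/4+\|W_0\|^2/(2\pi)-2\eps S$.
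\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F$. If $\tilde J$ has rank at most $D$, then the optimality of the truncated singular value decomposition gives
\[
\tr(F\Pi)\le D\lambda+\sum_{i>D}\lambda_i\le D\lambda+\|J_0-\tilde J\|_\HS^2 .
\]
Polynomials are dense in $L^2((1+z^2)e^{-z^2/2}dz)$. Choose a polynomial $f$, of some degree $\ell$, with $\EE[(1+z^2)(\one_{z>0}-f(z))^2]\le\eps^5$ for $z\sim\mathcal N(0,1)$. The gradient of neuron $j$ is $\one_{w_j\cdot x>0}(v_jx,\,w_j\cdot x)$. Define $\tilde J$ by replacing the indicator with $f(w_j\cdot x/\|w_j\|)$. The squared error is at most $\eps^5S$. The range of $\tilde J$ consists of polynomials of degree at most $\ell+1$, so its rank is at most $(d+1)^{\ell+1}$. This proves item~1.

For item~2, let $\tilde J$ be $J_0$ followed by the orthogonal projection onto affine functions. Its rank is at most $d+1$, and $\|J_0-\tilde J\|_\HS^2=\tr F-\|\tilde J\|_\HS^2$. The identities
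\[
\EE\ReLU(w\cdot x)=\frac{\|w\|}{\sqrt{2\pi}},\qquad \EE[\ReLU(w\cdot x)x]=\frac w2,\qquad \EE[\one_{w\cdot x>0}xx^\top]=\frac I2
\]
give $\|\tilde J\|_\HS^2\ge S/4+\|W_0\|^2/(2\pi)$.
\end{proof}

\subsection{The output cannot stay close to zero}

\begin{lemma}\label{lem:anti}
There is a constant $c_0\in(0,1)$ such that, for a Gaussian $x$ independent of the training,
\[
\sum_{s<T}\Pr\big(\cE\text{ and }|N_s(x)|\ge c_0\rho\big)\ge c_0T .
\]
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $z_s=W_s^\top V_s$, so that $N_s(x)-N_s(-x)=z_s\cdot x$. Let $Z$ be the derivative of the map $\theta\mapsto W^\top V$ at $\theta_0$. Then $\tr(ZZ^\top)=S$, and for $s<\tau$,
\begin{equation}\label{eq:z}
\|z_s-z_0-Zu_s\|\le R^2\le2\eps\rho .
\end{equation}
The odd part of $J_0p$ is $\frac12Zp\cdot x$, so $F\succeq Z^\top Z/4$. Since the square root is operator monotone,
\[
\Sigma:=(ZFZ^\top)^{1/2}\succeq ZZ^\top/2 .
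\]
Let $\mu_i$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. There are at most $d$ of them. Put $q_i=Z^\top e_i/\sqrt{\mu_i}$. The Gram matrix of the $q_i$ is at most $2I$, and hence
\[
\sum_iq_iq_i^\top\preceq2I,\qquad \langle J_0q_i,J_0q_j\rangle=\mu_i\one_{i=j},\qquad \frac S2\le\sum_i\mu_i\le2\tr F=S .
\]
For a number $K\ge1$ to be chosen, let $\sigma=K\rho/\sqrt S$, so that $h\sqrt S/\sigma=\beta/K$. Define
\[
X_{s,i}=\frac{e_i\cdot(z_0+Zu_s)}{\sigma\sqrt{\mu_i}},\qquad
\Phi_s=\sum_i(1-\cos X_{s,i}),\qquad
Y_s=\frac{\one_{s<\tau}}S\sum_i\mu_i\min\{1,X_{s,i}^2\}.
\]
Then $0\le\Phi_s\le2d$ and $Y_s\le\min\{1,\|z_0+Zu_s\|^2/(K\rho)^2\}$.

\emph{One step.} Fix $s<\tau$. The increment of $X_{s,i}$ is $\delta_i=q_i\cdot\Delta_s/\sigma$. Taylor's formula and $\cos X\ge1-2\min\{1,X^2\}$ give
\[
\Phi_{s+1}-\Phi_s\ge\sum_i\delta_i\sin X_{s,i}+\frac12\sum_i\big(1-2\min\{1,X_{s,i}^2\}\big)\delta_i^2-\sum_i|\delta_i|^3 .
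\]
We bound the conditional expectations of the three sums.

For the first, let $q=\sum_iq_i\sin X_{s,i}$. Then $\|q\|^2\le2d$ and $\|J_0q\|_2^2\le SY_s$. Lemma~\ref{lem:lin} gives $\|J_sq\|_2\le\sqrt S(\sqrt{Y_s}+C\eps)$. By~\eqref{eq:size}, the expectation is
\[
-\frac h\sigma\langle\psi_s,J_sq\rangle\ge-\frac{C\beta^2}K\sqrt{a_s}\,(\sqrt{Y_s}+\eps).
\]
For the second, we have $\|J_0q_i\|_2^2=\mu_i$ and $\sum_i\|(J_s-J_0)q_i\|_2^2\le2\|J_s-J_0\|_\HS^2\le C\eps S$. By~\eqref{eq:var}, the expectation is at least $(\beta/K)^2(c-CY_s-C\eps)$. For the third, $\sum_i|\delta_i|^3\le(2\|\Delta_s\|^2/\sigma^2)^{3/2}$, whose expectation is at most $C(\beta/K)^3$.

\emph{Summation.} Let $\bar Y=T^{-1}\sum_{s<T}\EE Y_s$. Sum over $s<\tau\wedge T$, take expectations, and divide by $T\beta^2/K^2\ge d/(\eps K)^2$. Lemma~\ref{lem:window} and Cauchy--Schwarz yield
\[
2K^2\eps^2\ge c-C/K-CK\big(\sqrt{\bar Y}+\eps\big),
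\]
with constants independent of $K$. Fix $K$ so that $C/K\le c/2$. For all small $\eps$, we get $\bar Y\ge c'$ for a constant $c'>0$.

Since $Y_s\le1$ and $\Pr(\cE^c)\le C\eps^2$, the event $\cE\cap\{Y_s\ge c'/2\}$ has probability at least $c'/4$ on average over $s<T$. On this event, \eqref{eq:z} gives $\|z_s\|\ge c\rho$. Finally, $|z_s\cdot x|\ge\|z_s\|/2$ with probability at least $1/2$ over $x$, and then $|N_s(x)|$ or $|N_s(-x)|$ is at least $\|z_s\|/4$. By symmetry, $|N_s(x)|\ge\|z_s\|/4$ with probability at least $1/4$.
\end{proof}

\subsection{Decay over one window}

\begin{proposition}\label{prop:one}
There are constants $\eps_1>0$ and $\omega\in(0,1/2]$, and a number $n_1\le d^C$ depending only on $d$ and $L$, such that the following holds for $P(\theta)=\|\theta\|^2+\omega\|V\|^2$. If $\theta_0$ is $(\eps_1,n_1)$-calm, then
\begin{equation}\label{eq:decay}
\EE P(\theta_{\tau\wedge T})\le P(\theta_0)-ch^2TS .
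\end{equation}
\end{proposition}

\begin{proof}
Take $\lambda$ from item~1 of Lemma~\ref{lem:spec}, and let $n=(S/\lambda)^3=\eps^{-15}(d+1)^{3\ell+3}$. Put $H=\lceil\eps T\rceil$, so that $1/\eps\le H\le2\eps T$. Sums over $s$ range over $0\le s<T$.

\emph{Step 1: an identity.} Work on $\cE$. In Steps 1--3, extend $u_r,N_r,A_r,a_r$ to $r<0$ by their values at $0$, and to $r>T$ by their values at $T$. Let
\[
\bar u_s=\frac1{2H}\sum_{r=s-H+1}^{s+H}u_r .
\]
The coefficient of $\Delta_j$ in $\bar u_s-u_s$ is $(H-|j-s|)_+/(2H)$ for $j\ge s$, and the negative of this for $j<s$. The off-diagonal terms therefore cancel in the next sum:
\[
\sum_s\|\Delta_s\|^2=2\sum_s\Delta_s\cdot(\bar u_s-u_s).
\]
Substitute $\Delta_s=\xi_s-hJ_s^*\psi_s$ and let $X=\sum_s\xi_s\cdot(\bar u_s-u_s)$. By Lemma~\ref{lem:lin}, $J_s(u_s-u_r)$ is within $C\eps\rho$ in $L^2$ of $N_s-N_r=2N_s-(N_s+N_r)$. With~\eqref{eq:size}, this gives
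\begin{equation}\label{eq:pair}
\sum_s\big(\|\Delta_s\|^2-4hA_s\big)\le2X-\frac hH\sum_s\sum_{r=s-H+1}^{s+H}\langle\psi_s,N_s+N_r\rangle+C\eps h^2S\sum_sa_s .
\end{equation}

\emph{Step 2: symmetrization.} The pairs with $0\le s,r<T$ and $|s-r|<H$ form a symmetric set. They contribute exactly $-G$ to~\eqref{eq:pair}, where $G$ is the sum~\eqref{eq:G} over these pairs. For the other pairs, we use $\langle\psi_s,N_s+N_r\rangle\ge-A_r$, which follows from~\eqref{eq:young}. At most $H^2$ of them have $r<0$, at most $H^2$ have $r\ge T$, and the rest have $r=s+H<T$. Together they contribute at most
\[
hH(A_0+A_T)+\frac hH\sum_sA_s .
\]
By Lemma~\ref{lem:window}, this expression and the last term of~\eqref{eq:pair} have expectation at most $C\eps Q$.

\emph{Step 3: $\EE[\one_\cE|X|]\le C\eps Q$.} For $s<\tau$, Lemma~\ref{lem:lin} and~\eqref{eq:size} give $\|J_0u_s\|_1\le C\rho a_s$. Also $\|J_0u_s\|_4\le C\sqrt SR$. By H\"older's inequality and~\eqref{eq:scales},
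\[
\|J_0u_s\|_2^2\le\|J_0u_s\|_1^{2/3}\|J_0u_s\|_4^{4/3}\le Ca_sSR^2n^{-1/3}=Ca_s\lambda R^2 .
\]
The same bound holds for $\|J_su_s\|_2^2$, because $\kappa^2\le\lambda$. By~\eqref{eq:var},
\[
\EE\Big(\sum_s\xi_s\cdot u_s\Big)^2\le Ch^2T\lambda R^2\le C\eps^3Q^2 .
\]
The other part of $X$ is not a martingale. Write it as
\[
\sum_s\xi_s\cdot\bar u_s=\sum_{-H<r<T+H}u_r\cdot\bar\xi_r,\qquad \bar\xi_r=\frac1{2H}\sum_{s:\,-H<r-s\le H}\xi_s .
\]
There are at most $3T$ values of $r$. On $\cE$ we have $u_r^\top\Pi^{-1}u_r=\|u_r\|^2+\|J_0u_r\|_2^2/\lambda\le Ca_rR^2$. Lemmas~\ref{lem:lin} and~\ref{lem:spec} give
\[
\EE_s\,\xi_s^\top\Pi\xi_s\le M^2h^2\|J_s\Pi^{1/2}\|_\HS^2\le C\eps^5h^2S .
\]
Martingale differences are orthogonal, so $\EE\,\bar\xi_r^\top\Pi\bar\xi_r\le C\eps^5h^2S/H$. By Cauchy--Schwarz and Lemma~\ref{lem:window},
\[
\EE\Big[\one_\cE\sum_r|u_r\cdot\bar\xi_r|\Big]\le(CTR^2)^{1/2}(C\eps^4h^2S)^{1/2}\le C\eps Q .
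\]

\emph{Step 4: $\EE[\one_\cE G]\ge cQ$.} Let $\nu(x)$ be the number of times $s<T$ with $|N_s(x)|\ge c_0\rho$. Cut $[0,T)$ into at most $2T/H$ intervals of at most $H$ integers each. Classify the $\nu(x)$ times by their interval and by the sign of $N_s(x)$. At least $\nu(x)^2H/(4T)$ ordered pairs lie in a common class. By~\eqref{eq:psirho}, for each such pair the integrand in~\eqref{eq:G} is at least $c\beta\rho=chS$ at $x$. For all other pairs it is non-negative. Thus, on $\cE$,
\[
G\ge\frac{ch^2S}T\,\EE_x\nu(x)^2 .
\]
Lemma~\ref{lem:anti} and Jensen's inequality give $\EE[\one_\cE\nu(x)^2]\ge c_0^2T^2$, which proves the claim.

\emph{Step 5: conclusion.} By~\eqref{eq:norm}, Steps 1--4, and the last bound of Lemma~\ref{lem:window},
\[
\EE\|\theta_{\tau\wedge T}\|^2-\|\theta_0\|^2=\EE\sum_s\big(\|\Delta_s\|^2-4hA_s\big)\le-cQ+C\eps Q .
\]
Also, $\EE\|V_{\tau\wedge T}\|^2-\|V_0\|^2\le CQ$ by~\eqref{eq:norm}. Choose $\eps=\eps_1$ and $\omega$ to be small constants. Then $\ell$ is a constant, and the resulting $n=n_1$ is at most $d^C$.
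\end{proof}

\subsection{Small networks in case (b)}

In case (b), Proposition~\ref{prop:one} applies only while $S/h$ exceeds a large power of $d$. For small networks $\psi$ is almost linear, which allows much shorter windows.

\begin{proposition}\label{prop:two}
In case (b), there are constants $\eps_2,\delta\in(0,1)$ such that~\eqref{eq:decay} also holds if $\theta_0$ is $(\eps_2,d/\eps_2^2)$-calm and $S\le\delta/\sqrt d$.
\end{proposition}

\begin{proof}
Let $n=d/\eps^2$ and $\lambda=\eps S/d$. Here $\beta^2=\rho^2=hS$ and $Q\ge hn$.

\emph{Linearizing the loss.} The function $e(z)=|\psi(z)/z-m|+|\gamma(z)-\gamma(0)|$, with $e(0)=0$, is bounded and continuous at zero. Hence $e(z)^2\le\eps^2/2+C_\eps z^2$ for some $C_\eps$. In the ball, $|N_\theta(x)|\le S\|x\|$. If $f\ge0$ is positively homogeneous of degree two, then $\EE[f\|x\|^2]=(d+2)\EE f$. So for $\delta$ small in terms of $\eps$, we have $\EE_x[e(N_\theta)^2f]\le\eps^2\EE f$.

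For $s<\tau$, the choice $f=N_s^2$ gives $\|\psi_s-mN_s\|_2\le\eps\|N_s\|_2$, and therefore
\begin{equation}\label{eq:almostlin}
\|N_s\|_2^2\le CA_s,\qquad \|\psi_s\|_2\|N_s\|_2\le(1+C\eps)A_s .
\end{equation}
The choice $f=\|\nabla_\theta N_s\|^2$ and Lemma~\ref{lem:lin} give $\EE_s\Delta_s^\top D\Delta_s=\gamma(0)h^2\tr(FD)+O(\eps h^2S)$ for every fixed matrix $0\preceq D\preceq I$. Since $\Pr(\cE^c)\le C\eps^2$,
\begin{equation}\label{eq:quad}
\EE\sum_{s<T}\Delta_s^\top D\Delta_s=\gamma(0)h^2T\tr(FD)+O(\eps Q).
\end{equation}

\emph{A lower bound on the fluctuations.} For $s<\tau$, define
\[
f_s=N_0+J_0u_s,\qquad U_s=\langle f_s,(J_0J_0^*+\lambda I)^{-1}f_s\rangle,\qquad p_s=J_0^*(J_0J_0^*+\lambda I)^{-1}f_s,
\]
and set them to zero for $s\ge\tau$. Let $s<\tau$. By Lemma~\ref{lem:lin}, $\|f_s-N_s\|_2\le C\eps\rho$, so $\|f_s\|_2^2\le ChSa_s$. Moreover, $\|J_0p_s\|_2\le\|f_s\|_2$ and $\|p_s\|\le\|f_s\|_2/\sqrt\lambda$. As $\kappa^2=\eps^5\lambda$, we get $\|J_sp_s\|_2\le(1+C\eps)\|f_s\|_2$. By~\eqref{eq:almostlin} and~\eqref{eq:size},
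\[
\langle\psi_s,J_sp_s\rangle\le A_s+C\eps hSa_s .
\]
On $\cE$, we have $U_{s+1}-U_s=2\Delta_s\cdot p_s+\Delta_s^\top(I-\Pi)\Delta_s$ for all $s<T$. Summing and using $U_0\ge0$,
\[
\sum_{s<T}\Delta_s^\top(I-\Pi)\Delta_s\le2h\sum_{s<T}A_s+C\eps h^2S\sum_{s<T}a_s+U_T-2\sum_{s<T}\xi_s\cdot p_s .
\]
By Lemma~\ref{lem:window}, $\EE U_T\le ChS/\lambda\le C\eps Q$. By~\eqref{eq:var}, the last sum has second moment at most $ChQ\le CQ^2/n$. The contribution of $\cE^c$ to the expectation of the left side is at most $C\eps Q$, again by Lemma~\ref{lem:window}. So~\eqref{eq:quad} and item~2 of Lemma~\ref{lem:spec} give
\[
2h\,\EE\sum_{s<T}A_s\ge\gamma(0)h^2T\Big(\frac S4+\frac{\|W_0\|^2}{2\pi}\Big)-C\eps Q .
\]

\emph{Conclusion.} The $V$-block of $F$ has trace $\|W_0\|^2/2$. By~\eqref{eq:norm} and~\eqref{eq:quad},
\[
\EE P(\theta_{\tau\wedge T})-P(\theta_0)\le\gamma(0)h^2T\Big[\frac S2+\frac{\omega\|W_0\|^2}2-(2+\omega)\Big(\frac S4+\frac{\|W_0\|^2}{2\pi}\Big)\Big]+C\eps Q .
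\]
Since $\omega/2\le1/\pi$, the bracket is at most $-\omega S/4$. Choose $\eps=\eps_2$ small, and then choose $\delta$.
\end{proof}

\subsection{Joining the windows}\label{sec:global}

From now on $\eps_1,\eps_2,\delta,\omega$ are fixed constants. Let $b=\min\{\eps_1^4/n_1,\eps_2^6/d\}$, omitting the second entry in case (a). For a large constant $C_1$, define
\[
\Gamma=C_1/b\le d^C,\qquad \Lambda(\theta)=P(\theta)+\Gamma B(\theta).
\]
Assume $h\le d^{-C}$ with $C$ large enough. We assign to every $\theta_0$ a number $1\le T\le h^{-2}$ and a stopping time $1\le\nu\le T$ such that
\begin{equation}\label{eq:drift}
\EE\Lambda(\theta_\nu)\le(1-ch^2T)\Lambda(\theta_0)+Ch^3d^2\,\one_{\theta_0\text{ is small}} .
\end{equation}
Here $\theta_0$ is called \emph{small} if we are in case (b) and $S<\eps_2^{-16}d^2h$. We use the first of the following rules that applies. In rules 2--4 we have $B(\theta_0)\le bS$, and so $\Lambda(\theta_0)\le CS$.
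\begin{enumerate}
\item If $B(\theta_0)>bS$, take $\nu=T=1$. By~\eqref{eq:norm} and~\eqref{eq:B}, the expected change of $\Lambda$ is at most $Ch^2S+C\Gamma h^4S-ch^2\Gamma B(\theta_0)$. We have $\Gamma B(\theta_0)>C_1S$ and $\Gamma h^2\le1$. For large $C_1$, the change is at most $-c'h^2\Lambda(\theta_0)$.
\item If $A(\theta_0)>M^2hS$, take $\nu=T=1$. By~\eqref{eq:norm}, $P$ decreases by at least $3M^2h^2S$ in expectation.
\item If $\theta_0$ is small, take $\nu=T=1$. The expected change of $\Lambda$ is at most $Ch^2S$, and $h^2S\le Ch^3d^2$.
\item Otherwise, take $T$ from Lemma~\ref{lem:window} and $\nu=\tau\wedge T$, with the following parameters. In case (a), $h^2/\beta^2=h^2$. In case (b) with $S>\delta/\sqrt d$, we have $h^2/\beta^2\le h\sqrt d/\delta$. In both situations $\theta_0$ is $(\eps_1,n_1)$-calm. In the remaining situation, $h^2/\beta^2=h/S\le\eps_2^{16}/d^2$, so $\theta_0$ is $(\eps_2,d/\eps_2^2)$-calm. Thus~\eqref{eq:decay} holds by Proposition~\ref{prop:one} or~\ref{prop:two}.
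\end{enumerate}
In rules 2 and 4, \eqref{eq:B} shows that $\Gamma B$ grows by at most $C\Gamma h^4TS$ in expectation. This is less than half the guaranteed decrease of $P$. We have proved~\eqref{eq:drift}, and it implies
\[
\EE\big[e^{ch^2\nu}\Lambda(\theta_\nu)\big]\le\Lambda(\theta_0)+Ch^3d^2\,\one_{\theta_0\text{ is small}} .
\]

Now start from the true initialization and run the windows one after another. Let $0=t_0<t_1<\cdots$ be their endpoints. Fix $t$, and let $t^+$ be the first endpoint that is at least $t$. Then $t^+\le t+h^{-2}$, and at most $t$ windows precede $t^+$. By the strong Markov property,
\begin{equation}\label{eq:iter}
e^{ch^2t}\,\EE\Lambda(\theta_{t^+})\le\Lambda(\theta_0)+Ch^3d^2\sum_{s<t}e^{ch^2s}\le2\Lambda_0+Cd^2h\,e^{ch^2t}.
\end{equation}
In case (a), the terms with $d^2$ are absent.

Next we pass from $t^+$ to $t$. Consider the event that the $\lfloor h^{-2}\rfloor$ samples drawn after time $t$ all satisfy $hM\|x\|\le1/2$. It is independent of $\theta_t$. By Markov's inequality for $\|x\|^4$, its probability is at least $1-Ch^2d^2\ge1/2$. If $t^+>t$, then $\theta_t$ and $\theta_{t^+-1}$ lie in the ball of the same window, so their norms differ by a factor of at most $3$. On our event, the last step of the window shrinks the norm by a factor of at most $2$. Hence $\|\theta_t\|\le6\|\theta_{t^+}\|$ on this event, and
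\[
\EE\|\theta_t\|^2\le72\,\EE\|\theta_{t^+}\|^2\le72\,\EE\Lambda(\theta_{t^+}).
\]
With~\eqref{eq:iter}, this proves both bounds on the expectation. In case (a), $\sum_t\EE\|\theta_t\|^2<\infty$, so $\theta_t\to0$ almost surely.

For the probability bound in case (b), stop also at the first endpoint at which the network is small. Then~\eqref{eq:iter} holds without the terms with $d^2$, with the expectation restricted to the event that this has not happened before $t^+$. If $\|\theta_s\|^2>\eps_2^{-16}d^2h$ for all $s\le t+h^{-2}$, then that event occurs and $\Lambda(\theta_{t^+})\ge d^2h$. This has probability at most $2e^{-ch^2t}\Lambda_0/(d^2h)$. Shifting time by $\lceil h^{-2}\rceil$ changes only the constant. For earlier times the claim is trivial, since the event in the theorem is empty unless $\Lambda_0\ge d^2h$. \qed

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

We show that $\log\|\theta\|^2$ has a positive drift near the origin. Consider one step from $\theta$, and put $q=\|\theta\|^2$, $r=\|V\|^2/q$ and $\eta=hM\|x\|$. Then
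\[
\frac{\|\theta'\|^2}q=1+\zeta_1+\zeta_2,\qquad \zeta_1=\frac{4hgN_\theta(x)}q,\qquad \zeta_2=\frac{\|\Delta\|^2}q,
\]
where $|\zeta_1|\le2\eta$ and $0\le\zeta_2\le\eta^2$. Let $\alpha_j$ be the angle between $x$ and $w_j$, and let $p_j=(\|w_j\|^2+v_j^2)/q$, so that $\sum_jp_j=1$. We claim that
\begin{equation}\label{eq:log}
\log\frac{\|\theta'\|^2}q\ge\zeta_1+\zeta_2-\frac{\zeta_1^2}2-C\eta^3\sum_j\frac{p_j}{\sin^2\alpha_j}.
\end{equation}
For $\eta\le1/5$, this is Taylor's formula. For $\eta>1/5$, note that $\|w_j'\|\ge\|w_j\|\sin\alpha_j$ and $|v_j|\le|v_j'|+\eta\|w_j\|$. So the norm of $(w_j,v_j)$ is multiplied by at least $\sin\alpha_j/(2+\eta)$. By concavity, the left side of~\eqref{eq:log} is at least $-2\log(2+\eta)-\sum_jp_j\sin^{-2}\alpha_j$. This proves the claim, since $\zeta_1+\zeta_2\le C\eta^3$ in this range.

The angles are independent of $\eta$, and $\EE\sin^{-2}\alpha_j=1+1/(d-3)\le2$. The last term of~\eqref{eq:log} therefore costs at most $Ch^3d^{3/2}$ in expectation. By Cauchy--Schwarz,
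\[
\|N_\theta\|_2^2\le\|V\|^2\|W\|^2/2=q^2r(1-r)/2 .
\]
In case (b), $|\psi(z)|\le C|z|$, so $\EE\zeta_1=-4hA(\theta)/q\ge-Chqr$. Also $|\gamma(z)-\gamma(0)|\le C|z|$, so
\begin{align*}
\EE\Big[\zeta_2-\frac{\zeta_1^2}2\Big]&=h^2\,\EE_x\Big[\gamma(N_\theta)\Big(\frac{\|\nabla_\theta N_\theta\|^2}q-\frac{8N_\theta^2}{q^2}\Big)\Big]\\
&\ge\frac{\gamma(0)h^2}2\big(1+(d-1)r-8r(1-r)\big)-Ch^2dq .
\end{align*}
Since $d\ge4$,
\[
1+(d-1)r-8r(1-r)=(1-5r+8r^2)+(d-4)r\ge\tfrac7{32}+(d-4)r\ge c(1+dr).
\]
For $h\le d^{-C}$, we conclude that
\begin{equation}\label{eq:repel}
\EE\log\|\theta'\|^2-\log\|\theta\|^2\ge ch^2(1+dr)-Chq(r+hd).
\end{equation}

The right side is at least $ch^2-Chq$. By Theorem~\ref{thm:main} and Jensen's inequality, $\EE\log\|\theta_t\|^2$ is bounded above uniformly in $t$. Summing~\eqref{eq:repel} over the first $t$ steps and dividing by $t$ proves the second claim of the theorem.

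For the first claim, use $hd^2\le1$ to choose a constant $c_1$ such that the right side of~\eqref{eq:repel} is at least $ch^2/2$ whenever $q\le c_1dh$. From an arbitrary starting point $\theta_0$, let $\nu$ be the first time with $\|\theta_\nu\|^2>c_1dh$. Then
\[
\frac{ch^2}2\,\EE[\nu\wedge t]\le\EE\log\frac{\|\theta_{\nu\wedge t}\|^2}{\|\theta_0\|^2}\le\log\sum_{s\le t}\frac{\EE\|\theta_s\|^2}{\|\theta_0\|^2}.
\]
By Theorem~\ref{thm:main}, the right side grows at most logarithmically in $t$. Hence $\nu<\infty$ almost surely. Applying this from every time, by the Markov property, shows that almost surely $\|\theta_t\|^2>c_1dh$ for infinitely many $t$. \qed

\end{document}
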